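# The Bayesian Max K-Armed Bandit: The Optimal Player Beats the Best Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

Strategies for the Max K-Armed Bandit are usually measured against an oracle that knows the reward distributions and spends all $N$ trials on the best arm. We ask what the optimal strategy does when the locations and scales of Gumbel arms are drawn from a prior density. It beats the oracle: its expected loss is asymptotic to $-c/(\ln N)^3$. It gives the inferior arms $c'N/(\ln N)^2$ trials on average, where double exponential sampling would give them on the order of $\ln\ln N$. If $N$ is not known in advance, the sign reverses, and the best loss that can be guaranteed for all large $N$ is $+c''/(\ln N)^3$, even for a player who is told the distributions. We determine all three constants and extend the results to normal and other location–scale arms. The proofs reduce the bandit to a least squares prediction problem, which also yields explicit index strategies that attain both optimal losses.

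## Introduction

The *Max K-Armed Bandit* models the allocation of restarts among stochastic search heuristics (Cicirello & Smith 2005). A player divides $N$ trials among $k$ arms and keeps only the largest reward. Cicirello and Smith took the arms to be Gumbel with unknown locations and scales. They measured loss against an oracle that plays only the best arm, and argued that the trials given to the observed best arm should grow double exponentially in the trials given to the others.

Later research has largely kept this oracle and bounded the loss from above. Streeter and Smith (2006) obtain vanishing loss for generalized extreme value arms. Carpentier and Valko (2014) and Achab et al. (2017) treat Pareto-like arms. Bhatt, Li, and Samorodnitsky (2021) and Baudry, Russac, and Kaufmann (2022) obtain vanishing loss under weaker assumptions on the tails. Closest to our work, Nishihara, Lopez-Paz, and Bottou (2016) show by example that a player who knows the distributions can gain by using several arms. They regard the parametric models as cases in which this distinction essentially disappears.

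In this paper, we put a prior density on the locations and scales, so that an exactly optimal strategy exists. We ask how that strategy compares with the oracle and how it divides its trials. To our knowledge, neither question has been studied. The gain from using several arms turns out to be the leading term of the loss. It exceeds the entire cost of learning, so every strategy that merely matches the best arm is suboptimal to first order.

The main idea is that a trial matters only if it produces the winning draw, so its arm should be chosen as though it will. This resembles conditioning on being pivotal in voting theory (Austen-Smith & Banks 1996). We show that the loss is governed by the mean squared error with which the player predicts the winning draw. The oracle's prediction uses the horizon but ignores the current record. A player who uses both does better. A player who uses the record but does not know the horizon does worse.

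## The K-Armed Bandit: Lai's Analysis

For the classic objective, the sum of the rewards, our question was answered by Lai (1987). With arms from a one-parameter exponential family and a sufficiently regular prior, the least expected loss against the best arm is asymptotic to $c(\ln N)^2$, with $c>0$.

Three features of that problem serve as points of comparison.

1. The loss is positive.
2. The inferior arms receive few trials. Separating gaps smaller than $x$ from the rest bounds their expected number by $O(Nx+(\ln N)^2/x)$, and hence by $O(\sqrt N\ln N)$.
3. Knowledge of $N$ matters little. For bounded rewards, integrating the bound of Auer, Cesa-Bianchi, and Fischer (2002) over the prior gives loss $O((\ln N)^2)$ without it.

All three fail for the max objective.

## The Bayesian Max K-Armed Bandit

On trial $t$, a *strategy* chooses an arm $I_t$ using the past rewards and possibly a random seed, and receives $X_t$. Its payoff is $M=\max_{t\le N}X_t$. An *informed strategy* may also use the parameters of the arms, so every strategy is a special case of an informed one.

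The *best arm* is the arm with the largest expected max of $N$ trials, and $S$ denotes that expected max. We study

$$\mathrm{Loss}(N)=\mathbb E[S-M], \tag{1}$$

where the expectation includes the prior. A strategy minimizing (1) exists by backward induction, and we call it *optimal*.

We first state our assumptions and describe the winning trial. We then reduce the bandit to a prediction problem, and solve it for known and for unknown horizons.

### Payoff Distribution Assumptions

Fix $k\ge2$. Arm $i$ pays $\ell_i(\xi)=b_i+a_i\xi$, where $\xi$ has a known distribution function $F$. The pairs $(a_i,b_i)$ are independent, and $\theta$ denotes the list of all of them. Their common density $p$ is continuous on a rectangle $[a_-,a_+]\times[b_-,b_+]$, with $a_->0$, and is zero outside it. With $P(a)=\Pr(a_1\le a)$, the prior enters our results through the positive constants

$$C_j=\binom k2\iiint |b-b'|^j\,p(a,b)\,p(a,b')\,P(a)^{k-2}\,da\,db\,db',\qquad j=1,2. \tag{2}$$

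We assume that $F$ has a positive continuous density and finite moments of all orders. We also assume that its hazard rate is bounded on $(-\infty,0]$ and asymptotic to $cz^{\beta-1}$ as $z\to\infty$, for some $c>0$ and $\beta\ge1$. This covers the Gumbel and logistic distributions ($\beta=1$) and the normal distribution ($\beta=2$).

Let $\varphi(z)=-\ln(-\ln F(z))$, so that $\varphi(\xi)$ is standard Gumbel, and let $\psi=\varphi^{-1}$. Since $\varphi'$ is asymptotic to the hazard rate, $\psi(g)$ is asymptotic to a multiple of $g^{1/\beta}$, and $\psi'(g)\sim\psi(g)/(\beta g)$. Put

$$L=\ln N,\qquad q=\psi(L),\qquad s=\psi'(L).$$

**For Gumbel arms, $q=\ln N$ and $s=1$.** For normal arms, $q\sim1/s\sim\sqrt{2\ln N}$.

Implied constants may depend on $k$, $F$ and $p$. A quantity is *negligible* if it is $O(L^{-r})$ for every $r$. A random variable has *bounded moments* if each of its absolute moments stays bounded as $N\to\infty$.

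Write $g^+=\max(g,0)$. Treating $g\ge L/2$ and $g<L/2$ separately gives $|\psi(g^+)-q|=O(s|g-L|)$ for all $g$. Also, $\psi'(L+y)/s\to1$ locally uniformly in $y$. Hence, whenever $g-L$ has bounded moments,

$$\frac{\psi(g^+)-q}{s}-(g-L)\to0\quad\text{in all moments.} \tag{3}$$

### The Winning Trial

We realize the rewards as $X_t=\ell_{I_t}(\xi_t)$, where $\xi_1,\xi_2,\dots$ are independent draws from $F$, independent of $\theta$ and the seed. Let $\mathcal F_{t-1}$ be generated by $\theta$, the seed, and $\xi_1,\dots,\xi_{t-1}$.

The *winning trial* $\tau$ is the index of the largest of $\xi_1,\dots,\xi_N$. It depends on neither the strategy nor $\theta$. Define

$$\bar\ell(z)=\max_i\ell_i(z),\qquad A(z)=\arg\max_i\ell_i(z),\qquad \mu=\mathbb E\xi_\tau .$$

The best arm is $A(\mu)$, the oracle earns $S=\bar\ell(\mu)$, and

$$X_\tau\le M\le\bar\ell(\xi_\tau). \tag{4}$$

All three terms in (4) have root mean square $O(L)$. By the Cauchy–Schwarz inequality, events of negligible probability therefore contribute negligibly to their expectations.

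Let $G_t=\varphi(\xi_t)$, and let $R_t=\max_{j<t}G_j$ be the record before trial $t$. Put $x_t=(t-1)/N$ and $v_t=Ne^{-R_t}$, with $v_1=\infty$. The variables $e^{-G_t}$ are standard exponential, so $v_t$ is exponential with rate $x_t$. By memorylessness,

$$G_\tau=L-\ln U,\qquad v_\tau=U+U'/x_\tau, \tag{5}$$

where $\tau$ is uniform, $U$ and $U'$ are standard exponential, and the three are independent.

Given $\mathcal F_{t-1}$, the probability that $\tau=t$ and $Ne^{-G_t}\in du$ is $N^{-1}e^{-(1-x_t)u}\,du$ for $0<u<v_t$. Consequently $\Pr(\tau=t\mid\mathcal F_{t-1})=\omega_t/N$ and $\mathbb E[G_t-L\mid\mathcal F_{t-1},\tau=t]=y_t=y(x_t,v_t)$, where

$$\omega_t=\int_0^{v_t}e^{-(1-x_t)u}du,\qquad y(x,v)=\frac{\int_0^v(-\ln u)\,e^{-(1-x)u}du}{\int_0^ve^{-(1-x)u}du}. \tag{6}$$

The corresponding prediction on the original scale is

$$Z_t=\mathbb E[\xi_t\mid\mathcal F_{t-1},\tau=t],$$

which is a function of $N$, $t$ and $R_t$ alone.

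Call a variable $Z$ *tame* if $(Z-q)/s$ has bounded moments and $Z$ is determined by the draws $\xi_t$ and auxiliary independent randomness. Tame variables are jointly independent of $\theta$.

For $g=G_\tau$, the positive part in (3) can be dropped, because $\mathbb E[|\xi_\tau|^r;G_\tau<0]\le Ne^{-(N-1)}\mathbb E|\xi|^r$. Together with the conditional Jensen inequality, this gives

$$\frac{\xi_\tau-q}{s}+\ln U\to0\quad\text{and}\quad\frac{Z_\tau-q}{s}-y_\tau\to0\quad\text{in all moments.} \tag{7}$$

In particular, $\xi_\tau$, $Z_\tau$ and $\mu$ are tame, and $(\mu-q)/s$ tends to Euler's constant $\gamma$.

In the limit, $x_\tau$ becomes a uniform variable $T$ on $(0,1)$, independent of $U$ and $U'$. Put $Q=TU+U'$, and define

$$\kappa_1=\mathbb E\,\mathrm{Var}(\ln (TU)\mid T,Q),\qquad \kappa_2=\mathbb E\,\mathrm{Var}(\ln (TU)\mid Q),\qquad \nu=\mathbb E\,|y(T,U'/T)-\gamma| . \tag{8}$$

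These constants depend on none of $F$, $p$ and $k$. The first two will be the prediction errors with and without the horizon. The oracle's error will be $\mathbb E\,\mathrm{Var}(\ln(TU)\mid T)=\pi^2/6$.

**Lemma 1** $\kappa_1<1.40<\pi^2/6<1.81<\kappa_2<2.11$.

**Proof** Let $\Phi=e^{-Q}-\mathbb E[e^{-Q}\mid T]$. Direct integration gives $\mathbb E[-\Phi\ln U]=(\ln2)^2/4$ and $\mathbb E\Phi^2=(\ln3)/6-1/8$. By Cauchy–Schwarz,

$$\frac{\pi^2}6-\kappa_1=\mathrm{Var}\big(\mathbb E[\ln U\mid T,Q]\big)\ge\frac{(\ln2)^4/16}{(\ln3)/6-1/8}>0.248 .$$

Next let $H=\ln(Q/(TU))$. Since $\mathbb Ee^{-xTU}=\ln(1+x)/x$, we have $\Pr(H>h)=h/(e^h-1)$. Hence $\mathbb EH=\pi^2/6$, $\mathbb EH^2=4\zeta(3)$, and $\mathrm{Var}\,H=2.102\ldots$. With $m(z)=\mathbb E[H\mid\ln Q=z]$,

$$\kappa_2=\mathrm{Var}\,H-\mathrm{Var}\,m(\ln Q).$$

The density of $TU$ at $u$ is $\int_u^\infty e^{-x}dx/x$. So, given $\ln Q=z$, the variable $\ln(TU)$ has a density on $(-\infty,z)$ proportional to

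$$D(r)=\int_0^\infty\frac{e^{r}}{e^r+x}\,e^{-x}dx .$$

Let $D_1$ and $D_2$ be the first and second integrals of $D$ from $-\infty$. Then

$$m=D_2/D_1,\qquad m'=1-DD_2/D_1^2. \tag{9}$$

The function $D$ is the convolution of the logistic distribution function with the density of $\ln U$. Convolution preserves log-concavity (Prékopa 1973), so $D$, $D_1$ and $D_2$ are log-concave. This gives $m'\ge0$. Since $D$ increases, $D_1^2/2=\int D_1D\le DD_2$, which gives $m'\le1/2$. Therefore

$$\mathrm{Var}\,m(\ln Q)\le\tfrac14\mathbb E(\ln Q)^2\le\tfrac14\mathbb E[Q+Q^{-1}-2]=\tfrac14\Big(\tfrac32+\tfrac{\pi^2}6-2\Big)<0.287,$$

where we used $\mathbb EQ^{-1}=\int_0^\infty\frac{\ln(1+x)}{x(1+x)}dx=\pi^2/6$. ∎

### Reduction to a Prediction Problem

Define a window and a tolerance by

$$w=sq^{0.1},\qquad W=[q-w,\,q+w],\qquad \rho=(b_+-b_-)\,w/q .$$

We have $w=o(q)$. By Markov's inequality, a tame variable falls outside $W$ with negligible probability.

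Call arm $i$ a *contender* if $\ell_i(q)\ge\bar\ell(q)-4\rho$. Let $B$ be the event that there are at least two contenders. Any difference $d=\ell_i-\ell_j$ satisfies $|d(z)-(z/q)d(q)|\le\rho$ on $W$. For large $N$, the following therefore hold throughout $W$:

- Every non-contender lies at least $\rho$ below $\ell_{A(q)}$. In particular, $A(z)$ is a contender.
- Every contender lies within $7\rho$ of $\bar\ell$.

Since $p$ is bounded and has bounded support, $\ell_i(z)$ has a density bounded by $O(1/(1+|z|))$. Thus

$$\Pr(\text{two lines are within }x\text{ of each other at }z)=O\big(x/(1+|z|)\big). \tag{10}$$

It follows that $\Pr(B)=O(\rho/q)=O(sq^{-1.9})$. By independence of the arms, three contenders occur with probability $O(\rho^2/q^2)=o(s/q^2)$.

The next lemma prices the use of a prediction $Z'$ when the truth is $Z$. It sums over the corners of an upper envelope of lines, as is done in computing knowledge gradients (Frazier, Powell, & Dayanik 2009).

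**Lemma 2** *If $Z$ and $Z'$ are tame, then*

$$\mathbb E\big[\bar\ell(Z)-\ell_{A(Z')}(Z)\big]=\frac{C_2}{2q^3}\,\mathbb E(Z-Z')^2+o(s^2/q^3), \tag{11}$$

$$\Pr\big(A(Z)\ne A(Z')\big)=\frac{C_1}{q^2}\,\mathbb E|Z-Z'|+o(s/q^2). \tag{12}$$

**Proof** At a corner $z>0$ of the convex function $\bar\ell$, a line $(a,b)$ is overtaken by a line $(a',b')$ with $b'<b$ and $a'=a+(b-b')/z$. The slope jumps by $(b-b')/z$, and $|da'/dz|=(b-b')/z^2$. Define

$$\lambda_j(z)=\frac{k(k-1)}{z^{j+1}}\iiint_{b>b'}(b-b')^j\,p(a,b)\,p\Big(a+\frac{b-b'}z,\,b'\Big)\Pr\big(\ell_1(z)<b+az\big)^{k-2}da\,db\,db'.$$

Changing variables from $a'$ to $z$ shows that $\lambda_1$ is the intensity of corners, and that $\lambda_2$ is their intensity weighted by the jump in slope. By dominated convergence, $z^{j+1}\lambda_j(z)\to C_j$. So $\lambda_j\sim C_j/q^{j+1}$ uniformly on $W$.

Condition on $Z,Z'\in W$. The difference $\bar\ell(Z)-\ell_{A(Z')}(Z)$ is the sum, over corners $z$ between $Z'$ and $Z$, of $|Z-z|$ times the jump at $z$. Integrating against $\lambda_2$ gives the main term of (11).

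Almost surely, $A(Z)\ne A(Z')$ exactly when a corner lies between $Z$ and $Z'$. There are at most $k-1$ corners, and two corners in $W$ require three contenders. The probability of a corner therefore equals the expected number of corners up to $o(s/q^2)$. This gives the main term of (12).

The event that $Z$ or $Z'$ falls outside $W$ contributes negligibly to both sides of both equations. ∎

Next we show that the trials other than $\tau$ add little. Let $\tilde I_t=I_t$ if $I_t$ is a contender, and $\tilde I_t=A(q)$ otherwise. This is an informed strategy.

**Lemma 3** *Uniformly over informed strategies,*

$$\mathbb EM\le\mathbb E\,\ell_{\tilde I_\tau}(\xi_\tau)-\rho\Pr(I_\tau\ne\tilde I_\tau,\ B)+O(s^2q^{-3.7}). \tag{13}$$

**Proof** Let $\Gamma$ be the gap between the two largest of $\xi_1,\dots,\xi_N$. Then

$$M\le\max\big(X_\tau,\ \bar\ell(\xi_\tau)-a_-\Gamma\big). \tag{14}$$

The gap between the two largest $G_t$ stochastically dominates $\ln(1+U'/U)$, which is standard exponential. Also $\varphi'\le2/s$ on $[q-2w,q+w]$ for large $N$. Hence

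$$\Pr(\xi_\tau\in W,\ \Gamma\le x)\le2x/s\qquad\text{for }0<x\le w. \tag{15}$$

We may assume $\xi_\tau\in W$. Write $\tilde X=\ell_{\tilde I_\tau}(\xi_\tau)$. There are three cases.

1. If $B$ fails, then $\tilde X=\bar\ell(\xi_\tau)\ge M$.
2. If $B$ holds and $a_-\Gamma\ge8\rho$, then the second entry in (14) is at most $\tilde X-\rho$. So $M\le\tilde X-\rho\mathbf 1\{I_\tau\ne\tilde I_\tau\}$.
3. If $B$ holds and $a_-\Gamma<8\rho$, then $M\le\tilde X+7\rho$, which exceeds the bound of case 2 by at most $8\rho$.

The event $B$ is independent of the draws. So the total excess in case 3 is $O(\rho\cdot(\rho/q)\cdot(\rho/s))=O(s^2q^{-3.7})$. ∎

Finally, learning the parameters is cheap. Let $V_N(\theta)$ be the largest value of $\mathbb E[M\mid\theta]$ over informed strategies. This is the value of the *optimal oracle* of Nishihara et al. The next proof adapts the simulation lemma of reinforcement learning (Kearns & Singh 2002). It charges model errors to increases of the record, which avoids a factor of $N$.

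**Lemma 4** *There is a strategy that does not know $\theta$ and satisfies $\mathbb E[M\mid\theta]\ge V_N(\theta)-O(N^{-1/6})$, uniformly in $\theta$.*

**Proof** From $j$ samples of an arm, estimate $(a_i,b_i)$ by matching the mean and standard deviation and projecting onto the rectangle. Since $F$ has all moments, the $r$-th moment of the error is $O(j^{-r/2})$ for every $r$.

Sample each arm $j=\lceil\sqrt N\rceil$ times, leaving $N'=N-kj$ trials. All errors are at most $N^{-1/5}$ except with probability $O(1/N)$, and that exception costs $O(L/N)$. Fix estimates of this accuracy. Let $F_i$ and $\hat F_i$ be the true and estimated reward distributions.

Replacing the max of the remaining rewards by its positive part changes its expectation by an exponentially small amount. For $x\ge0$, define

$$\hat V_0(x)=x,\qquad \hat V_n(x)=\max_i\int\hat V_{n-1}(\max(x,z))\,d\hat F_i(z).$$

The strategy starts with record $0$ and always plays a maximizing arm in this recursion.

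Each $\hat V_n$ is 1-Lipschitz. Integration by parts shows that replacing $\hat F_i$ by $F_i$ changes the integral by at most $\int_x^\infty|F_i-\hat F_i|$. On $[0,L^2]$, the hazard rate assumption gives $|F_i-\hat F_i|\le\eta(1-F_i)$, with $\eta=O(N^{-1/5}L^{2\beta})$. Beyond $L^2$, both tails integrate to $o(N^{-2})$. The change is therefore at most

$$\eta\int_x^\infty(1-F_i)+N^{-2}.$$

The last integral is the expected increase of the record on that trial. Under any informed strategy, these increases have expected sum $O(L)$. Telescoping over the $N'$ trials shows that every informed strategy earns at most $\hat V_{N'}(0)+O(\eta L)$, and that ours earns at least $\hat V_{N'}(0)-O(\eta L)$. So ours is within $O(N^{-1/6})$ of $V_{N'}(\theta)$.

It remains to compare $V_{N'}$ with $V_N$. An informed player with $N'$ trials can imitate one with $N$ trials by simulating the rewards on a uniformly random set of $kj$ trials. The largest reward is a simulated one with probability $kj/N$. By Cauchy–Schwarz, $V_N-V_{N'}=O(L\sqrt{kj/N})=O(N^{-1/6})$. ∎

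### The Known Horizon Case

**Theorem 1** *The Negative Loss Theorem: An optimal strategy has*

$$\mathrm{Loss}(N)\sim-\frac{C_2}{2}\Big(\frac{\pi^2}6-\kappa_1\Big)\frac{s^2}{q^3}.$$

*The least loss of an informed strategy has the same asymptotic value. The loss is negative, of order $(\ln N)^{-3}$ for Gumbel arms and $(\ln N)^{-5/2}$ for normal arms.*

**Proof** Rewards are affine in $\xi$, and the arm for trial $t$ is chosen before $\xi_t$ is drawn. So any informed strategy $J$ satisfies

$$\mathbb E\,\ell_{J_\tau}(\xi_\tau)=\mathbb E\,\ell_{J_\tau}(Z_\tau)\le\mathbb E\,\bar\ell(Z_\tau), \tag{16}$$

with equality for $J_t=A(Z_t)$. By (4), this last rule earns at least $\mathbb E\bar\ell(Z_\tau)$. By Lemma 4, an optimal strategy therefore has

$$\mathbb EM\ge\mathbb EV_N(\theta)-O(N^{-1/6})\ge\mathbb E\bar\ell(Z_\tau)-O(N^{-1/6}). \tag{17}$$

Conversely, (13) and (16) show that no informed strategy earns more than $\mathbb E\bar\ell(Z_\tau)+o(s^2/q^3)$.

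The variable $Z_\tau$ is independent of $\theta$ and has mean $\mu$, so $\mathbb ES=\mathbb E\,\ell_{A(\mu)}(Z_\tau)$. Equation (11) now gives

$$\mathbb E\bar\ell(Z_\tau)-\mathbb ES=\frac{C_2}{2q^3}\mathrm{Var}\,Z_\tau+o(s^2/q^3).$$

By (5) and (7), $s^{-2}\,\mathrm{Var}\,Z_\tau$ tends to the variance of $y(T,U+U'/T)=\mathbb E[-\ln U\mid T,Q]$. That variance is $\pi^2/6-\kappa_1$. ∎

The error terms above are small enough to determine how every optimal strategy allocates its trials.

**Theorem 2** *The Nearly Linear Sampling Theorem: An optimal strategy plays $A(Z_t)$ on all but an expected $o(Ns/q^2)$ trials. The number $n$ of trials that it gives to arms other than the best arm satisfies*

$$\mathbb En\sim\nu\,C_1\,\frac{Ns}{q^2},\qquad 0<\nu<\infty .$$

*For Gumbel arms this is $\nu C_1N/(\ln N)^2$. The expected number of trials given to arms other than the most played arm has the same order.*

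The last statement makes the lower bound independent of how the "observed best" arm is defined.

**Proof** We first examine the choice made on the winning trial, and then pass to a typical trial.

*The winning trial, on $B$.* Combining (13), (16) and (17),

$$\mathbb E\big[\bar\ell(Z_\tau)-\ell_{\tilde I_\tau}(Z_\tau)\big]+\rho\Pr(I_\tau\ne\tilde I_\tau,\ B)=O(s^2q^{-3.7}).$$

Both terms are nonnegative, so $\Pr(I_\tau\ne\tilde I_\tau,B)=O(sq^{-2.8})$.

If $\tilde I_\tau\ne A(Z_\tau)$, then either the bracketed difference exceeds $x$, or two lines are within $x$ at $Z_\tau$. By Markov's inequality and (10), this has probability $O(s^2q^{-3.7}/x+x/q)$, up to a negligible term. Taking $x=sq^{-1.35}$ yields

$$\Pr\big(I_\tau\ne A(Z_\tau),\ B\big)=O(sq^{-2.35}). \tag{18}$$

*The winning trial, off $B$.* The difference $V_N(\theta)-\mathbb E[M\mid\theta]$ is nonnegative, and its mean is negligible by (17). Its integral over $B^c$ is therefore negligible too. On $B^c$, playing $A(q)$ throughout earns $\bar\ell(\xi_\tau)$ whenever $\xi_\tau\in W$. Hence $\mathbb E[\bar\ell(\xi_\tau)-M;\,B^c]$ is negligible.

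This integrand is nonnegative. By (14), it is at least $\min(\rho,a_-\Gamma)$ when $\xi_\tau\in W$ and $I_\tau\ne A(q)$. Apply Markov's inequality and (15) with $x=L^{-r}$, for arbitrarily large $r$. Since $A(Z_\tau)=A(q)$ on $B^c$ whenever $Z_\tau\in W$, we obtain

$$\Pr\big(I_\tau\ne A(Z_\tau),\ B^c\big)\ \text{ is negligible.} \tag{19}$$

*A typical trial.* Let $\sigma$ be uniform on $\{1,\dots,N\}$ and independent of everything else. Let each $f_t\ge0$ be $\mathcal F_{t-1}$-measurable, so that $\mathbb Ef_\tau=\mathbb E[\omega_\sigma f_\sigma]$.

By (6), $\omega_t\ge1-e^{-v_t}$, which stochastically dominates a uniform variable. Thus $\mathbb E\omega_t^{-1/2}\le2$. For any event $B'$ determined by $\theta$, Hölder's inequality gives

$$\mathbb E[f_\sigma;B']\le\big(\mathbb E[f_\tau^3;B']\big)^{1/3}\big(2\Pr(B')\big)^{2/3}. \tag{20}$$

Take $f_t=\mathbf 1\{I_t\ne A(Z_t)\}$, with $B'=B$ and then $B'=B^c$. By (18), (19) and $\Pr(B)=O(sq^{-1.9})$,

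$$\Pr\big(I_\sigma\ne A(Z_\sigma)\big)=O(sq^{-2.05}). \tag{21}$$

This is the first claim.

*Counting.* Inequality (20) also transfers moment bounds, and the second limit in (7), from $\tau$ to $\sigma$. So $Z_\sigma$ is tame, and $(Z_\sigma-q)/s$ converges in distribution, with all moments, to $y(T,U'/T)$. This limit is not constant, so $0<\nu<\infty$. By (21) and (12),

$$\frac{\mathbb En}N=\Pr\big(A(Z_\sigma)\ne A(\mu)\big)+o(s/q^2)=(\nu C_1+o(1))\frac s{q^2}.$$

Finally, let $n'\le n$ count the trials not given to the most played arm, and let $\sigma'$ be an independent copy of $\sigma$. The same two equations give

$$\frac{2\,\mathbb En'}N\ge\Pr(I_\sigma\ne I_{\sigma'})=\big(C_1\mathbb E|y_\sigma-y_{\sigma'}|+o(1)\big)\frac s{q^2}.$$

By Jensen's inequality, $\mathbb E|y_\sigma-y_{\sigma'}|\ge\mathbb E|\bar y(x_\sigma)-\bar y(x_{\sigma'})|$, where $\bar y(x)=\mathbb E\,y(x,U'/x)$. The Hölder argument at fixed $x$ bounds the second moments of $y(x,U'/x)$ uniformly, so $\bar y$ is continuous on $[0,1]$. Since $\bar y(0)=\gamma$ and $\bar y(1)=\gamma+1$, the lower bound has a positive limit. ∎

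### The Unknown Horizon Case

A strategy is *horizon-free* if its choices do not depend on $N$. Boltzmann exploration with a fixed cooling schedule, as used by Cicirello and Smith, is an example.

**Theorem 3** *The Unknown Horizon Theorem: Every horizon-free strategy, even an informed one, has*

$$\limsup_{N\to\infty}\ \frac{q^3}{s^2}\,\mathrm{Loss}(N)\ \ge\ \frac{C_2}2\Big(\kappa_2-\frac{\pi^2}6\Big)>0 .$$

**Proof** We use the standard device of a nearly scale-invariant prior. Fix integers $J\ge2$ and $\Lambda>J^2$. Draw $N$ from $\{N_0,\dots,\Lambda N_0\}$ with probability proportional to $1/N$, independently of everything else.

Define $L$, $q$, $s$, $W$ and the contenders using $N_0$. Then $\tilde I$ does not depend on $N$. Across this range of horizons, the normalization $s^2/q^3$ changes by a factor $1+o(1)$ as $N_0\to\infty$. Since $G_\tau-\ln N_0$ has bounded moments, $\xi_\tau$ is still tame, and Lemmas 2 and 3 hold with the same proofs.

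Let $\mathcal G$ be generated by $\theta$, the seed, $\tau$ and $\xi_1,\dots,\xi_{\tau-1}$. It does not include $N$. The variable $Z'=\mathbb E[\xi_\tau\mid\mathcal G]$ is tame, and $\tilde I_\tau$ is $\mathcal G$-measurable. Hence

$$\mathbb E\,\ell_{\tilde I_\tau}(\xi_\tau)\le\mathbb E\,\bar\ell(Z')=\mathbb E\,\ell_{A(Z')}(\xi_\tau).$$

The oracle uses the prediction $\mathbb E[\xi_\tau\mid N]$ in place of $Z'$. Apply (11) to both predictions, and use (13) and (3). This gives

$$\mathbb E\,\mathrm{Loss}(N)\ge\frac{C_2s^2}{2q^3}\Big(\mathbb E\,\mathrm{Var}(G_\tau\mid\mathcal G)-\frac{\pi^2}6-o(1)\Big). \tag{22}$$

Consider the event $\mathcal D=\{N_0\le\tau\le\Lambda N_0/J,\ N\le J\tau\}$. It occurs whenever $JN_0\le N\le\Lambda N_0/J$ and $\tau\ge N/J$. So

$$\liminf_{N_0\to\infty}\Pr(\mathcal D)\ge\Big(1-\frac1J\Big)\Big(1-\frac{2\ln J}{\ln\Lambda}\Big).$$

Revealing whether $\mathcal D$ occurs can only lower the expected conditional variance in (22).

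Given $\mathcal D$ and $\tau=t$, the horizon has probabilities proportional to $N^{-2}$ on $\{t,\dots,Jt\}$. As $t\to\infty$, the variable $x=(t-1)/N$ therefore converges in distribution to a uniform variable $T_J$ on $[1/J,1]$.

The draws before $\tau$ carry information about $G_\tau$ only through their maximum. By (5),

$$G_\tau=\ln(t-1)-\ln(xU),\qquad (t-1)e^{-R_\tau}=xU+U'.$$

Given $\mathcal D$ and $\tau=t$, the least mean squared error is thus

$$\mathcal E(x)=\mathbb E\,\mathrm{Var}\big(\ln(xU)\mid xU+U'\big),$$

a functional of the distribution of $x$.

This functional is continuous along weakly convergent distributions on $(0,1]$ for which $\ln x$ has bounded moments. To see this, note that the density $\mathbb E[x^{-1}e^{-u/x}]$ of $xU$ converges pointwise. So the pair $(xU,\,xU+U')$ converges in total variation, and the least error converges for any bounded truncation of the target $\ln(xU)$. Truncation at a high level changes the least root mean square error by a uniformly small amount.

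It follows that

$$\liminf_{N_0\to\infty}\mathbb E\,\mathrm{Var}(G_\tau\mid\mathcal G)\ge\Big(1-\frac1J\Big)\Big(1-\frac{2\ln J}{\ln\Lambda}\Big)\mathcal E(T_J),$$

and that $\mathcal E(T_J)\to\mathcal E(T)=\kappa_2$. Each range of horizons contains one whose loss is at least the average in (22). Letting $\Lambda\to\infty$ and then $J\to\infty$ completes the proof. ∎

## Exploration Strategy

We now give explicit strategies that attain the constants in Theorems 1 and 3 without dynamic programming. They use the prior only through the rectangle that supports it.

A *prediction rule* is a function $g(t,R)$, possibly depending on $N$, that is 1-Lipschitz in $R$. Given such a rule, trial $t$ is played as follows.

1. If $t=j^2$ is a square, play arm $1+(j\bmod k)$. Compute the estimates $(\hat a_i,\hat b_i)$ of Lemma 4 from these trials alone. Until every arm has two such samples, play the other trials arbitrarily.
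2. Otherwise, compute the standardized record $\hat R_t=\varphi\big(\max_{j<t}(X_j-\hat b_{I_j})/\hat a_{I_j}\big)$, and play the arm with the largest index

$$\hat b_i+\hat a_i\,\psi\big(g(t,\hat R_t)^+\big). \tag{23}$$

For Gumbel arms, $\varphi$ and $\psi$ are the identity. Write $g_\tau=g(\tau,R_\tau)$, with $g_\tau=0$ if $\tau=1$.

**Theorem 4** *The Prediction Theorem: If $g_\tau-L$ has bounded moments, then strategy (23) has*

$$\mathrm{Loss}(N)=\frac{C_2}2\Big(\mathbb E(G_\tau-g_\tau)^2-\frac{\pi^2}6+o(1)\Big)\frac{s^2}{q^3}.$$

**Proof** Put $z=\psi(g_\tau^+)$, which is tame by (3). Outside an event of negligible probability, all of the following hold:

- $\tau\ge\sqrt N$, and $\tau$ is not a square.
- $L/2\le R_\tau\le2L$, by (5), and $z\in W$.
- Every estimate used on trials $\sqrt N$ through $N$ has error at most $N^{-1/10}$.

The last item follows from a high moment bound and a union bound, since each of these estimates uses $\Omega(N^{1/4})$ samples.

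Each standardized reward then differs from $\xi_j$ by $O(N^{-1/10}(1+|\xi_j|))$. So their maximum differs from $\psi(R_\tau)$ by $O(N^{-1/10}L)$. Near that point $\varphi'=O(L)$, and the map $R\mapsto\psi(g(\tau,R)^+)$ has a bounded Lipschitz constant. Every index on trial $\tau$ is therefore within $O(N^{-1/20})$ of $\ell_i(z)$.

Since $z$ is independent of $\theta$, equation (10) shows that $I_\tau=A(z)$ except with negligible probability. This arm is a contender, so (4) and (13) give

$$\mathbb EM=\mathbb E\,\ell_{A(z)}(\xi_\tau)+o(s^2/q^3).$$

Also $\mathbb ES=\mathbb E\,\ell_{A(\mu)}(\xi_\tau)$. Apply (11) to $(\xi_\tau,z)$ and to $(\xi_\tau,\mu)$, subtract, and use (3) and (7). ∎

Table 1: Prediction rules and their limiting mean squared errors. Errors below $\pi^2/6$ give negative loss.

| $g(t,R)$ | Uses $N$ | Limit of $\mathbb E(G_\tau-g_\tau)^2$ |
|---|---|---|
| $L+y\big(\tfrac{t-1}N,\,Ne^{-R}\big)$ | yes | $\kappa_1<1.40$ |
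| $L+\gamma$ | yes | $\pi^2/6\approx1.64$ |
| $R+m\big(\ln(t-1)-R\big)$ | no | $\kappa_2\in(1.81,\,2.11)$ |
| $R+1$ | no | $4\zeta(3)-\pi^2/3+1\approx2.52$ |
| $\ln t+\gamma$ | no | $\pi^2/6+2\approx3.64$ |

Table 1 lists five rules. The moment conditions and the limiting errors follow from (5), the convergence of $x_\tau$ to $T$, and the calculations in Lemma 1.

The first rule is the expected max of the remaining $N-t+1$ standard Gumbel draws, *given that it beats the record*. It is 1-Lipschitz in $R$ because the Gumbel hazard rate increases. It attains the loss in Theorem 1.

The third rule uses the function $m$ of (9), and is 1-Lipschitz because $0\le m'\le1/2$. It is horizon-free and attains the bound in Theorem 3, so that bound is sharp.

For Gumbel arms, the second rule ranks the arms by their estimated expected max over $N$ trials. This is the notion of observed best arm in the analysis of Cicirello and Smith. It matches the oracle to first order and forgoes the whole of the available gain.

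## Conclusions

Under a prior density on locations and scales, the optimal player of the Max K-Armed Bandit outperforms the best single arm. For Gumbel arms the margin has order $(\ln N)^{-3}$, and the inferior arms receive on the order of $N/(\ln N)^2$ trials on average. These trials are not exploration, since a player who knew the parameters would make them too. An arm of smaller scale is useful when the record is low and time is short, and an arm of larger scale is useful when the record is high.

The two kinds of knowledge given to the oracle have very different values. Knowing the parameters is worth at most $O(N^{-1/6})$. For Gumbel arms, knowing the horizon is worth $\tfrac12C_2(\kappa_2-\kappa_1)/(\ln N)^3$, which is enough to change the sign of the loss.

Like Lai's result, ours are averages over the prior and are driven by near ties. They do not say that the inferior arms of a fixed instance receive $N/(\ln N)^2$ trials. They are also asymptotic. We have not optimized the learning terms or run experiments, and the horizon at which the loss first becomes negative remains to be determined.
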